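\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A converse passivity theorem for the well-posedness of Lur'e systems under arbitrary maximal monotone feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the controllable and observable finite-dimensional linear systems whose state trajectories are unique under every time-invariant maximal monotone feedback. They are the systems that become passive after a pole shift, together with one exceptional family with two states, which reduces to Newton's equation with one degree of freedom. The exception disappears when ramp inputs are admitted. We also treat feedbacks that are translated by a nonlinear function of the state. Under a smoothness and rank assumption, a pointwise matrix condition is necessary and sufficient for uniqueness under all maximal monotone feedbacks and all locally Lipschitz drifts. The same condition gives existence from every admissible state, up to blow-up, with no growth or qualification condition on the feedback.
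\end{abstract}

\noindent{\bf Keywords} Lur'e systems, maximal monotone operators, passivity, state-dependent feedback, non-uniqueness\\
\noindent{\bf AMS subject classifications} 34A60, 34A12, 47H05, 93C10

\tableofcontents

\section{Introduction}

We consider the set-valued Lur'e system
\begin{equation}\label{main}
\left\{\begin{array}{l}
\dot x(t)=g(t,x(t))+B\lambda(t),\\[1mm]
\lambda(t)\in -F\big(h(x(t))+D\lambda(t)\big),\qquad \text{a.e. } t\ge 0,
\end{array}\right.
\end{equation}
where $B\in\R^{n\times m}$, $D\in\R^{m\times m}$, $h:\R^n\to\R^m$, and $F:\R^m\rightrightarrows\R^m$ is maximal monotone. In the classical case $g(t,x)=Ax$, $h(x)=Cx$, the linear system $(A,B,C,D)$ is in feedback with a memoryless relation such as a diode, a relay or a friction law. If $h(x)=Cx+g_1(x)$, the feedback is the state-dependent operator $F(\cdot+g_1(x))$, applied to the output $Cx+D\lambda$. This is the form of state dependence for which Le \cite[Theorem 5.4]{Le} obtained uniqueness, as an application of his theory of state-dependent maximal monotone inclusions.

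The well-posedness theory of \eqref{main} is built on passivity. We refer to \cite{Brog,BG,AHL,CS} for stationary feedbacks, to \cite{TBP,CIT} for time-dependent ones, to \cite{Le,Le2} for state-dependent ones, to \cite{HP} for infinite-dimensional systems, and to the survey \cite{BT}. Tanwani, Brogliato and Prieur \cite{TBP} relaxed passivity to the following condition, which is also part of \cite[Assumption 4]{Le}:
\begin{equation}\tag{P}\label{P}
\begin{array}{c}
D \text{ is positive semidefinite, and } \ker(D+D^T)\subset\ker(PB-C^T)\\
\text{for some symmetric positive definite matrix } P.
\end{array}
\end{equation}
It says that $(A-\alpha I,B,C,D)$ is passive for some $\alpha\in\R$. It makes the closed loop hypo-monotone in a suitable scalar product, and uniqueness follows from Gronwall's inequality. These results give sufficient conditions. They leave open whether passivity is needed, or is merely convenient for a proof based on a quadratic function.

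We answer this question. Let $(A,B,C,D)$ be controllable and observable. Theorem \ref{classif} states that solutions are unique for every maximal monotone $F$ if and only if either \eqref{P} holds, or $n=2$ and in suitable coordinates the system is
\begin{equation}\tag{N}\label{N}
\begin{array}{c}
\ddot q+a_1\dot q+a_0q=\langle\gamma,\lambda\rangle,\qquad y=q\,\gamma'+D\lambda,\\[1mm]
D \text{ positive semidefinite},\quad \gamma-\gamma'\in\rge(D+D^T),\quad \gamma\notin\rge(D+D^T),
\end{array}
\end{equation}
where $q$ is scalar, $\gamma,\gamma'\in\R^m$ and $y$ is the output. The counterexamples that prove necessity are autonomous: $F$ does not depend on time and there is no input. If ramp inputs are allowed, the family \eqref{N} also loses uniqueness, and we obtain a criterion for every realization with $B\neq0$ (Theorem \ref{forced}). For nonlinear $h$ satisfying a smoothness and rank assumption, Theorem \ref{state} shows that uniqueness for all $F$ and all locally Lipschitz $g$ is equivalent to a pointwise version of \eqref{P}, in which $P$ may depend on the state. This condition also gives existence up to blow-up for every $F$.

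The closest earlier results concern particular feedbacks. Pogromsky, Heemels and Nijmeijer \cite{PHN} proved that a scalar relay loop of relative degree one or two has unique solutions when the leading Markov parameter is positive, and showed by an example that this fails for higher relative degree. For complementarity systems with $D=0$, Mandelbaum's example shows that a nonsymmetric $CB$ can destroy uniqueness; see \cite{BB,St2}. Stewart \cite{St1} proved uniqueness for nonlinear index-one differential variational inequalities under a symmetry condition. Converse passivity theorems are known for stability, but they test the system against dynamic passive feedbacks \cite{KvdS}. We know of no earlier converse for the class of memoryless maximal monotone feedbacks.

Our counterexamples turn an instability in rescaled variables into non-uniqueness, a strategy familiar from fluid mechanics \cite{JS}. In most cases the instability comes from a high gain. Systems of relative degree two can resist this test, and for them we use parametric resonance at increasing frequencies, in the spirit of \cite{CJS}. Since no time-dependent coefficient is available, the modulation has to be written into the graph of a monotone function and read off by the trajectory itself.

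Section \ref{s2} fixes the notation and collects three elementary lemmas. Section \ref{s3} develops the two non-uniqueness mechanisms. Linear systems are classified in Section \ref{s4}, and state-dependent feedbacks are treated in Section \ref{s5}. Section \ref{s6} discusses the scope of the results.

\section{Mathematical backgrounds}\label{s2}

Throughout, $n,m\ge1$, and Euclidean spaces carry the scalar product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$. Positive definite and positive semidefinite matrices need not be symmetric. We write $\Sign=\partial|\cdot|$. A linear system is \emph{minimal} if it is controllable and observable. Standard facts on maximal monotone operators and Yosida approximations are taken from \cite{Brezis}.

Put $N:=\ker(D+D^T)$. Let $U$ be a matrix whose columns form an orthonormal basis of $N$, and let $\Pi:=I-UU^T$ be the orthogonal projection onto $\rge(D+D^T)$. Conditions involving $U$ are void when $N=\{0\}$. We have $\langle D\lambda,\lambda\rangle=\langle D\Pi\lambda,\Pi\lambda\rangle$. If $D$ is positive semidefinite, there is $c_D>0$ such that
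\begin{equation}\label{cD}
\langle D\lambda,\lambda\rangle\ge c_D\|\Pi\lambda\|^2\qquad\text{for all }\lambda\in\R^m .
\end{equation}

\begin{definition}
A \emph{solution} of \eqref{main} is a locally absolutely continuous function $x$, defined on an interval starting at $0$, such that for almost every $t$ some $\lambda(t)$ satisfies \eqref{main}. The system has the \emph{uniqueness property} if, for every maximal monotone $F$, any two solutions with the same initial state agree wherever both are defined. For a linear system $(A,B,C,D)$, this refers to $g(t,x)=Ax$ and $h(x)=Cx$.
\end{definition}

The equivalence of (i) and (ii) below is \cite[Lemma 2]{Le2}.

\begin{lemma}\label{lemP}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{P} holds.
\item[(ii)] There are $\alpha\in\R$ and a symmetric positive definite $P$ such that
\begin{equation}\label{pass}
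\langle Px,(A-\alpha I)x+B\lambda\rangle\le\langle\lambda,Cx+D\lambda\rangle\qquad\text{for all }x,\lambda .
\end{equation}
\item[(iii)] $D$ is positive semidefinite, $U^TCBU$ is symmetric, and each $u\in N$ satisfies either $\langle CBu,u\rangle>0$, or $Bu=0$ and $C^Tu=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (i), $\langle(PB-C^T)\lambda,x\rangle\le\|PB-C^T\|\,\|\Pi\lambda\|\,\|x\|$. By \eqref{cD}, inequality \eqref{pass} then holds for large $\alpha$. Conversely, (i) follows from \eqref{pass} by taking first $x=0$ and then arbitrarily large $\lambda\in N$.

Under (i) we have $\langle CBu,v\rangle=\langle Bu,PBv\rangle$ for $u,v\in N$, which gives (iii). Assume (iii). Let the columns of $U_1$ be a basis of a complement of $N\cap\ker B\cap\ker C^T$ in $N$. Put $B_1=BU_1$ and $C_1=U_1^TC$, so that $C_1B_1$ is symmetric positive definite. Let $Q$ be the orthogonal projection onto $\ker B_1^T$ and set
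\begin{equation}\label{formP}
P:=C_1^T(C_1B_1)^{-1}C_1+Q .
\end{equation}
Then $P$ is symmetric positive semidefinite and $PB_1=C_1^T$. If $\langle Px,x\rangle=0$, then $x=B_1v$ and $C_1B_1v=0$, so $x=0$. This proves (i).
\end{proof}

\begin{definition}
A mapping $\Phi$, possibly set-valued, from a subset of $\R^m$ to $\R^m$ is \emph{$D$-cocoercive} if
$$
\langle\xi_1-\xi_2,y_1-y_2\rangle\ge\langle D(\xi_1-\xi_2),\xi_1-\xi_2\rangle\qquad\text{whenever }\xi_i\in\Phi(y_i).
$$
\end{definition}

A monotone mapping with values in $N$ is $D$-cocoercive. Adding such a mapping, or a constant, preserves $D$-cocoercivity.

\begin{lemma}\label{loop}
If $\Phi$ is $D$-cocoercive, there is a maximal monotone $F$ such that every solution of $\dot x\in g(t,x)-B\Phi(h(x))$ solves \eqref{main}.
\end{lemma}

\begin{proof}
The set $\{(y-D\xi,\xi):\xi\in\Phi(y)\}$ is monotone. Let $F$ be a maximal monotone extension of it, and take $\lambda=-\xi$.
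\end{proof}

We shall also use the usual invariant cone argument of hyperbolic dynamics.

\begin{lemma}\label{cone}
Let $T$ be a real square matrix with spectral radius greater than $1$. There are a norm $|\cdot|_*$, a closed cone $\Gamma\ne\{0\}$ and constants $\mu>1$, $\delta>0$ such that
$$
z\in\Gamma,\quad |\hat z-Tz|_*\le\delta|z|_*\qquad\Longrightarrow\qquad \hat z\in\Gamma,\quad |\hat z|_*\ge\mu|z|_* .
$$
\end{lemma}

\begin{proof}
Write $z=z_1+z_2$ along the spectral subspaces for the eigenvalues of modulus $>1$ and $\le1$. In suitable norms, $|Tz_1|\ge\alpha_1|z_1|$ and $|Tz_2|\le\alpha_2|z_2|$ with $\alpha_1>\alpha_2>1$. Take $|z|_*=\max(|z_1|,|z_2|)$, $\Gamma=\{|z_2|\le|z_1|\}$, $\mu=(\alpha_1+\alpha_2)/2$ and $\delta=(\alpha_1-\alpha_2)/2$. The hypothesis then gives $|\hat z_2|\le\mu|z|_*\le|\hat z_1|$.
\end{proof}

\section{Two sources of non-uniqueness}\label{s3}

\subsection{Slowly increasing gains}

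Let $\omega(\rho):=(\log\rho)^2$ for $0<\rho<1$. For an integer $k\ge1$ and $s$ in the open unit ball of a Euclidean space, put
$$
\phi_k(s):=\omega(\|s\|)^k s,\qquad \phi_k(0):=0 .
$$
This mapping is continuous, and away from the origin its Jacobian satisfies
\begin{equation}\label{jac}
\phi_k'(s)=\omega(\|s\|)^k\big(I+o(1)\big)\qquad\text{as }s\to0 .
\end{equation}
In particular, the scalar function $\phi_k$ is increasing near $0$. Since $\|z\|\,|\log\|z\||^j$ is bounded on bounded sets for every $j\ge0$,
\begin{equation}\label{scal}
\frac{\phi_k(\rho z)}{\rho\,\omega(\rho)^k}=\Big(1+\frac{\log\|z\|}{\log\rho}\Big)^{2k}z\longrightarrow z\qquad\text{as }\rho\to0^+,
\end{equation}
uniformly on bounded sets. Thus, at each small scale, $\phi_k$ acts as a large linear gain.

\begin{lemma}\label{gain}
Let $f$ be a continuous vector field near $0\in\R^n$ with $f(0)=0$. In some basis, let $S_\rho=\rho\,{\rm diag}(\omega(\rho)^{d_1},\dots,\omega(\rho)^{d_n})$, where $d_i\ge0$. Suppose that
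$$
f_\rho(z):=\omega(\rho)^{-1}S_\rho^{-1}f(S_\rho z)\longrightarrow Mz\qquad\text{as }\rho\to0^+,
$$
uniformly on bounded sets, and that the matrix $M$ has an eigenvalue with positive real part. Then $\dot x=f(x)$, $x(0)=0$, has a solution that is not identically zero.
\end{lemma}

\begin{proof}
Apply Lemma \ref{cone} to $T=e^M$, and put $L=|T|_*+\delta$, where $|T|_*$ is the operator norm. Say that $x$ is \emph{at level} $\rho$ if $x=S_\rho z$ with $z\in\Gamma$ and $|z|_*=1$.

Let $x=S_\rho z$ be at level $\rho\le\rho_0$, where $\rho_0$ is small. The substitution $x(t)=S_\rho z(\omega(\rho)t)$ turns the equation into $z'=f_\rho(z)$. By Peano's theorem and Gronwall's inequality, a solution starting from $x$ exists for the time $1/\omega(\rho)$. It stays in the image under $S_\rho$ of a fixed ball and ends at a point $S_\rho\hat z$ with $|\hat z-Tz|_*\le\delta/2$.

As $\rho\to0$, we have $\kappa S_{\kappa\rho}^{-1}S_\rho\to I$ uniformly for $\kappa\in[1,L]$. After decreasing $\rho_0$, all the vectors $\hat z_\kappa:=\kappa S_{\kappa\rho}^{-1}S_\rho\hat z$ are therefore within $\delta$ of $Tz$. They lie in $\Gamma$ and satisfy $\mu\le|\hat z_\kappa|_*\le L$. By continuity, $|\hat z_\kappa|_*=\kappa$ for some $\kappa\in[\mu,L]$. Hence the end point $S_{\kappa\rho}(\hat z_\kappa/\kappa)$ is at level $\kappa\rho$.

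Start at an arbitrarily small level and repeat this step until the level exceeds $\rho_0$. The total time is at most
$$
\sum_{j\ge0}\frac1{\omega(\mu^{-j}\rho_0)}<+\infty .
$$
The resulting arcs stay in a fixed compact set on which $f$ is continuous. They end in the set of points with a level in $[\rho_0,L\rho_0]$, which is compact and does not contain $0$. Let the initial level tend to $0$. The Arzel\`a--Ascoli theorem gives a solution joining $0$ to this set.
\end{proof}

In the rest of this section, $b$ is a column vector and $c$ is a row vector.

\begin{lemma}\label{degree}
Suppose that there is a least integer $r\ge1$ with $\beta:=cA^{r-1}b\ne0$, and that $\beta<0$ or $r\ge3$. Let $\eta$ be a continuous function with $\eta(x)=cx+O(\|x\|^2)$. Then
$$
\dot x=Ax-b\,\phi_r(\eta(x)),\qquad x(0)=0,
$$
has a nonzero solution in any neighbourhood of the origin.
\end{lemma}

\begin{proof}
The forms $\xi_i=cA^{i-1}x$, $1\le i\le r$, are independent, and only $\xi_r$ is nonzero at $b$. Complete them to a coordinate system by forms $\zeta$ that vanish at $b$. Use the scaling $\xi_i=\rho\,\omega(\rho)^{i-1}z_i$, $\zeta=\rho\,\omega(\rho)^{r-1}\tilde z$. Then $\eta(S_\rho z)/\rho\to z_1$ uniformly on bounded sets. By \eqref{scal}, the limit system in Lemma \ref{gain} is
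$$
z_i'=z_{i+1}\quad(i<r),\qquad z_r'=-\beta z_1,\qquad \tilde z'=0 .
$$
Its eigenvalues include the roots of $s^r=-\beta$, and one of these has positive real part.
\end{proof}

\subsection{Parametric resonance}

If $r=2$ and $\beta>0$, the limit system above is a harmonic oscillator and Lemma \ref{gain} does not apply. We then let the output drift along a monotone graph whose slope oscillates at twice the frequency of this oscillator.

\begin{lemma}\label{reson}
Suppose that $cb=0$ and $cAb>0$, and let $X\in\R^n$ satisfy $cX=cAX=0$ and $cA^2X=1$. Then there is a continuous nondecreasing $\psi:\R\to\R$ such that
\begin{equation}\label{ramp}
\dot x=Ax+X-b\,\psi(cx),\qquad x(0)=0,
\end{equation}
has two different solutions.
\end{lemma}

\begin{proof}
By rescaling $b$ and $\psi$, we may assume that $cAb=1$.

\emph{Step 1: an unstable Hill equation.} For $0<\eps<1/4$, put
$$
\chi(\theta):=1+\eps\cos2\theta,\qquad k(\theta):=\frac{1-\chi''(\theta)}{\chi(\theta)}=1+3\eps\cos2\theta+O(\eps^2).
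$$
In the equation $v''+kv=0$, write $v=v_1\cos\theta+v_2\sin\theta$ and $v'=-v_1\sin\theta+v_2\cos\theta$. Then $v_1'=(k-1)v\sin\theta$ and $v_2'=-(k-1)v\cos\theta$. The monodromy matrix over $[0,2\pi]$ is therefore
$$
I-\frac{3\pi\eps}{2}\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\eps^2).
$$
Fix $\eps$ so small that this matrix has spectral radius greater than $1$.

\emph{Step 2: the function $\psi$ and a first solution.} Put $\theta=-1/t$, and define $\bar q$ by $\bar q(0)=0$ and $\dot{\bar q}(t)=t^4\chi(\theta)$. As $t\to0^+$, the ratio $\bar q(t)/t^5$ stays between two positive constants, and
$$
\ddot{\bar q}=O(t^2),\qquad \bar q^{(3)}=\chi''(\theta)+O(t),\qquad \bar q^{(4)}=O(t^{-2}).
$$
Let $\bar x$ solve the linear problem
$$
\dot{\bar x}=A\bar x+X-b\sigma,\qquad \sigma:=cA^2\bar x-\ddot{\bar q},\qquad \bar x(0)=0 .
$$
Then $\frac d{dt}c\bar x=cA\bar x$ and $\frac d{dt}cA\bar x=\ddot{\bar q}$, so $c\bar x=\bar q$. Since $\dot{\bar x}=X+O(t)$, we obtain successively
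$$
\dot\sigma=1-\chi''(\theta)+O(t),\qquad \ddot{\bar x}=O(1),\qquad \ddot\sigma=O(t^{-2}).
$$
Thus $\bar q$ and $\sigma$ are both increasing on some interval $[0,t_1]$. Define $\psi(\bar q(t)):=\sigma(t)$ for $t\in[0,t_1]$, and extend $\psi$ by constants. Then $\psi$ is continuous and nondecreasing, it is smooth on $(0,\bar q(t_1))$, and $\bar x$ solves \eqref{ramp} on $[0,t_1]$. Moreover,
$$
\psi'(\bar q)=\frac{\dot\sigma}{\dot{\bar q}}=t^{-4}\big(k(\theta)+O(t)\big),\qquad
\psi''(\bar q)=\frac{\ddot\sigma\,\dot{\bar q}-\dot\sigma\,\ddot{\bar q}}{\dot{\bar q}^{\,3}}=O(t^{-10}).
$$
The last estimate means that $\psi''(s)=O(s^{-2})$ as $s\to0^+$. For small $t$, Taylor's formula gives
\begin{equation}\label{taylor}
\psi(\bar q(t)+v)-\psi(\bar q(t))=t^{-4}\big(k(\theta)+O(t)\big)v\qquad\text{uniformly for }|v|\le t^7 .
\end{equation}

\emph{Step 3: a second solution.} Let $(\xi_1,\xi_2,\zeta)$ be the coordinates of $x-\bar x$ used in the proof of Lemma \ref{degree}, with $r=2$. Put $z=(z_1,z_2,\tilde z):=(\xi_1,t^2\xi_2,t^2\zeta)$. Since $d/d\theta=t^2d/dt$, estimate \eqref{taylor} transforms the differential equation in \eqref{ramp} into
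\begin{equation}\label{hill}
\frac{dz}{d\theta}=\big(z_2,\,-k(\theta)z_1,\,0\big)+e(\theta,z),\qquad \|e(\theta,z)\|\le\frac{L\|z\|}{|\theta|},
\end{equation}
for large negative $\theta$ and $\|z\|\le|\theta|^{-7}$. Extend $e$ to all $z$ by composing it with the projection onto this ball. The extension is locally Lipschitz and satisfies the same bound.

Let $T$ be the monodromy matrix of the linear part of \eqref{hill}. By Step 1, Lemma \ref{cone} applies to $T$. Choose $\theta_0\in2\pi\mathbb Z$ so negative that, for all $j\ge1$, the flow map of \eqref{hill} over $[\theta_0-2\pi j,\theta_0-2\pi(j-1)]$ sends each $z$ to within $\delta|z|_*$ of $Tz$. These maps preserve $\Gamma$ and multiply the norm on $\Gamma$ by at least $\mu$.

Fix $\nu>0$. For each $j$, continuity provides an initial value in $\Gamma$ at $\theta_0-2\pi j$ whose solution satisfies $|z(\theta_0)|_*=\nu$. On $[\theta_0-2\pi j,\theta_0]$ this solution obeys
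$$
\|z(\theta)\|\le L'\nu\,\mu^{(\theta-\theta_0)/(2\pi)},
$$
where $L'$ does not depend on $j$ or $\nu$. Along a subsequence of $j\to\infty$, we obtain a solution on $(-\infty,\theta_0]$ with the same bound and with $|z(\theta_0)|_*=\nu$. If $\nu$ is small, it remains in the region $\|z\|\le|\theta|^{-7}$. It therefore gives a solution $x\neq\bar x$ of the differential equation for small $t>0$. The exponential bound shows that $x(t)-\bar x(t)\to0$ as $t\to0^+$. Since the right-hand side is continuous, $x$ extends to a $C^1$ solution of \eqref{ramp}.
\end{proof}

\section{Uniqueness for Lur'e systems with linear dynamics}\label{s4}

\begin{thm}[Classification]\label{classif}
A minimal system $(A,B,C,D)$ has the uniqueness property if and only if one of the following mutually exclusive conditions holds:
\begin{itemize}
\item[(i)] the system satisfies \eqref{P};
\item[(ii)] $n=2$, and a linear change of the state variables brings the system to the form \eqref{N}.
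\end{itemize}
\end{thm}

We need four lemmas. Each counterexample is specified by a $D$-cocoercive mapping $\Phi$, and Lemma \ref{loop} supplies the operator $F$. The first lemma allows a nonlinear $h$, for use in Section \ref{s5}.

\begin{lemma}\label{first}
Let $B\ne0$ and $g(t,x)=Ax$. Let $h$ be continuous with $h(0)=0$, and let $U^Th$ be differentiable at $0$ with Jacobian $C_0$. If \eqref{main} has the uniqueness property, then $D$ is positive semidefinite and $R:=C_0BU$ is symmetric positive semidefinite.
\end{lemma}

\begin{proof}
If the open set $\{u:\langle Du,u\rangle<0\}$ is nonempty, it contains some $u$ with $Bu\ne0$. Take $F(y)=\Sign(\langle u,y\rangle)u$. For $x$ near $0$, both $\lambda=u$ and $\lambda=-u$ satisfy $\lambda\in-F(h(x)+D\lambda)$, so two solutions start from $0$. Hence $D$ is positive semidefinite.

Suppose that $R$ is not symmetric positive semidefinite. Then $\tr(RK)<0$ for some positive definite $K$. Indeed, with $\tau$ large, take $K=I+\tau(R-R^T)$ if $R\ne R^T$, and $K=I+\tau vv^T$ if $\langle Rv,v\rangle<0$. By \eqref{jac}, the mapping $K\phi_1$ is monotone near $0$. So $\Phi(y)=UK\phi_1(U^Ty)$ is monotone near $0$ and has values in $N$. Apply Lemma \ref{gain} to $f(x)=Ax-B\Phi(h(x))$ with $S_\rho=\rho I$. The limit matrix is $M=-BUKC_0$, and $\tr M=-\tr(RK)>0$. This contradicts uniqueness.
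\end{proof}

\begin{lemma}\label{two}
Let $D$ be positive semidefinite, $u\in N$ and $w\in\R^m$. Let $0<\eps\le1$ satisfy $2\eps\langle Dw,w\rangle\le1$. Write $q=\langle u,y\rangle$ and $p=\langle w,y\rangle$. Then the continuous mappings
\begin{align*}
\Phi_k^\pm(y)&:=\phi_{2k}(q)\,u+\eps\big(p\pm\phi_k(q)\big)w\qquad(k\ge1),\\
\Psi(y)&:=\Big(\phi_2(q)-\tfrac{\sqrt\eps}2\,p\,\omega\big(\sqrt{q^2+p^2}\,\big)\Big)u+\eps p\,w,
\end{align*}
with $\Psi(y)=0$ when $q=p=0$, are $D$-cocoercive near $0$.
\end{lemma}

\begin{proof}
Let $\Delta$ denote increments between two points. By \eqref{jac}, $(\phi_k')^2\le2\phi_{2k}'$ near $0$. The Cauchy--Schwarz inequality gives $(\Delta\phi_k)^2\le2\,\Delta\phi_{2k}\,\Delta q$. With $d=\Delta p\pm\Delta\phi_k$, we get
$$
\langle\Delta\Phi_k^\pm,\Delta y\rangle=\Delta\phi_{2k}\,\Delta q+\eps d\,(d\mp\Delta\phi_k)\ge\frac\eps2d^2\ge\eps^2d^2\langle Dw,w\rangle=\langle D\Delta\Phi_k^\pm,\Delta\Phi_k^\pm\rangle .
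$$

Let $\vartheta(q,p)$ be the coefficient of $u$ in the definition of $\Psi$. Then
$$
\langle\Delta\Psi,\Delta y\rangle-\langle D\Delta\Psi,\Delta\Psi\rangle\ge\Delta\vartheta\,\Delta q+\frac\eps2(\Delta p)^2 .
$$
It suffices to show that $(q,p)\mapsto(\vartheta,\eps p/2)$ is monotone near $0$. Put $\Omega=\omega(\sqrt{q^2+p^2})$. For $q\neq0$ we have $\omega(|q|)\ge\Omega$, and \eqref{jac} gives, near the origin,
$$
\partial_q\vartheta\ge\Omega^2/2,\qquad |\partial_p\vartheta|\le\sqrt\eps\,\Omega .
$$
The Jacobian of $(\vartheta,\eps p/2)$ is therefore positive semidefinite off the line $q=0$. Monotonicity follows by integration along segments and continuity.
\end{proof}

\begin{lemma}\label{alt}
Suppose that $(A,B)$ is controllable and that $(A,B,C,D)$ has the uniqueness property. Then:
\begin{itemize}
\item[(a)] if $u\in N$ and $Bu=0$, then $C^Tu=0$;
\item[(b)] if \eqref{P} fails, there is $u\in N$ such that $b:=Bu$ and $c:=u^TC$ satisfy
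\begin{equation}\label{newt}
cB=0,\qquad Cb=0,\qquad cAb>0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{first}, $D$ is positive semidefinite and $U^TCBU$ is symmetric positive semidefinite. For $u,w,\eps$ as in Lemma \ref{two}, put $b=Bu$, $c=u^TC$ and $A_\eps=A-\eps Bww^TC$. The closed loop with $\Phi_k^\pm$ is
\begin{equation}\label{cl}
\dot x=A_\eps x-b\,\phi_{2k}(cx)\mp\eps Bw\,\phi_k(cx).
\end{equation}

(a) Suppose that $b=0$ and $c\ne0$. By controllability, there is $w$ such that $c$ does not vanish on ${\rm span}\{A^jBw:j\ge0\}$. This subspace is unchanged if $A$ is replaced by $A_\eps$. Hence there is a least $r\geq1$ with $cA_\eps^{r-1}Bw\ne0$. Take $k=r$ and choose the sign so that $\pm cA_\eps^{r-1}Bw<0$. Lemma \ref{degree} gives a nonzero solution of \eqref{cl} starting from $0$, a contradiction.

(b) By (a) and Lemma \ref{lemP}(iii), there is $u\in N$ with $cb=0$ and $b\ne0$. If $cA^jb=0$ for all $j$, both functions $\pm\int_0^te^{sA}b\,ds$ solve the closed loop with $\Phi(y)=\Sign(\langle u,y\rangle)u$. So there is a least $r\ge2$ with $cA^{r-1}b\ne0$. Lemma \ref{degree}, used with $\Phi(y)=\phi_r(\langle u,y\rangle)u$, forces $r=2$ and $cAb>0$.

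Choose a vector $e$ with $ce=1$, and use the scaling
\begin{equation}\label{sc2}
x=\rho z_1e+\rho\,\omega(\rho)\tilde z,\qquad z_1\in\R,\quad \tilde z\in\ker c .
\end{equation}
Since $b\in\ker c$, the limit of \eqref{cl} with $k=1$, in the sense of Lemma \ref{gain}, is
$$
z_1'=\mp\eps(cBw)z_1+cA_\eps\tilde z,\qquad \tilde z'=-z_1b .
$$
Its trace is $\mp\eps cBw$. If $cB\ne0$, the trace is positive for a suitable $w$ and sign, and Lemma \ref{gain} contradicts uniqueness. Hence $cB=0$.

Finally, take $w=Cb$, the mapping $\Psi$, and the scaling \eqref{sc2}. With $\rho'=\rho\,\omega(\rho)$, we have
$$
(q,p)=(cx,w^TCx)=\rho'\big((0,w^TC\tilde z)+o(1)\big),\qquad \omega(\rho')/\omega(\rho)\to1 .
$$
The term $p\,\omega(\sqrt{q^2+p^2})$ is the second component of $\phi_1(q,p)$, so \eqref{scal} applies to it at the scale $\rho'$. The limit of $\dot x=Ax-B\Psi(Cx)$ is thus
$$
z_1'=cA_\eps\tilde z,\qquad \tilde z'=-\Big(z_1-\tfrac{\sqrt\eps}2w^TC\tilde z\Big)b .
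$$
Its trace is $\frac{\sqrt\eps}2\|Cb\|^2$. By Lemma \ref{gain}, $Cb=0$.
\end{proof}

\begin{lemma}\label{newton}
Let $j:\R\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $a,a_1\in\R$. A solution of
$$
\ddot q+a_1\dot q+aq\in-\partial j(q)\qquad\text{a.e. }t\ge0,
$$
with $q$ and $\dot q$ absolutely continuous, is determined by $q(0)$ and $\dot q(0)$.
\end{lemma}

\begin{proof}
The inclusion is autonomous, so it suffices to prove uniqueness for small $t$. After translating $q$ and adding a linear function to $j$, we may assume that $q(0)=0$. Recall that $\partial j$ is multivalued on at most a countable set $Z$.

Suppose first that $\dot q(0)=0$ and $0\in\partial j(0)$, and normalize $j\ge j(0)=0$. The function $\xi:=-\ddot q-a_1\dot q-aq$ is an integrable selection of $\partial j(q)$. We have $j(q(t))=\int_0^t\xi\dot q$. To see this, apply the chain rule to the Moreau envelopes of $j$, whose derivatives along $q$ are bounded by $|\xi|$, and pass to the limit, noting that $\dot q=0$ a.e. on $q^{-1}(Z)$. Hence $E=\frac12\dot q^2+\frac12q^2+j(q)$ satisfies $\dot E=-a_1\dot q^2+(1-a)q\dot q\le LE$ and $E(0)=0$. So $q\equiv0$.

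Suppose next that $\dot q(0)=0$ and $0\notin\partial j(0)$. By maximality, there are $q_1$ and $\xi_1\in\partial j(q_1)$ with $q_1\xi_1<0$. Changing $q$ into $-q$ if necessary, let $q_1>0>\xi_1$. Monotonicity gives $\ddot q\ge|\xi_1|/2$ for almost all small $t$. If instead $\dot q(0)\ne0$, we may assume that $\dot q(0)>0$.

In both of these cases there is $\kappa>0$ such that each solution satisfies $\dot q>0$ and $\dot q^2\ge\kappa q$ for small $t>0$. We may then regard $E=\frac12\dot q^2$ as a function of $q$. A change of variables gives
$$
E(q)=E(0)-\int_0^q\big(a_1\sqrt{2E(s)}+as+j'(s)\big)\,ds .
$$
For two solutions it follows that $|E_1-E_2|(q)\le L\int_0^qs^{-1/2}|E_1-E_2|(s)\,ds$. By Gronwall's inequality, $E_1=E_2$. The relation $t=\int_0^{q(t)}(2E(s))^{-1/2}ds$ now determines $q(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classif}]
\emph{Sufficiency.} Assume \eqref{P}, and let $\xi$ be the difference of two solutions. Inequality \eqref{pass} and the monotonicity of $F$ give
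\begin{equation}\label{gron}
\frac d{dt}\langle P\xi,\xi\rangle\le2\alpha\langle P\xi,\xi\rangle\qquad\text{a.e.},
\end{equation}
and uniqueness follows.

Assume \eqref{N}. Consider two pairs $(q,\lambda)$ with $\lambda\in-F(q\gamma'+D\lambda)$. Monotonicity and \eqref{cD} give
$$
-\langle\gamma,\Delta\lambda\rangle\Delta q\ge c_D\|\Pi\Delta\lambda\|^2-\|\gamma-\gamma'\|\,\|\Pi\Delta\lambda\|\,|\Delta q|\ge-L(\Delta q)^2,
$$
where $L=\|\gamma-\gamma'\|^2/(4c_D)$. The points $(q,Lq-\langle\gamma,\lambda\rangle)$ therefore form a monotone subset of $\R^2$. This set lies in the graph of some $\partial j$, and Lemma \ref{newton} applies with $a=a_0-L$.

Under \eqref{N} we have $CB=0$, while $Bu\ne0$ for some $u\in N$. By Lemma \ref{lemP}, conditions \eqref{P} and \eqref{N} exclude each other.

\emph{Necessity.} Suppose that the uniqueness property holds and that \eqref{P} fails. Take $u,b,c$ from Lemma \ref{alt}(b). The rows $c$ and $cA$ are independent; let $\mathcal W$ be their span.

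Let $K$ be any $D$-cocoercive matrix and put $A_K=A-BKC$. By \eqref{newt}, $cA_K=cA$. We claim that $cA_K^2\in\mathcal W$. Otherwise there is $X$ with $cX=cA_KX=0$ and $cA_K^2X=1$. By controllability, $X=A_Kx_0+Bv$ for some $x_0$ and $v$. Let $\psi$ be given by Lemma \ref{reson} for $A_K,b,c,X$, and put
$$
\Phi(y):=Ky-v+\psi(\langle u,y\rangle-cx_0)\,u .
$$
This mapping is $D$-cocoercive. In the variable $x-x_0$, its closed loop is \eqref{ramp} with $A_K$ in place of $A$. So two solutions start from $x_0$, and this contradiction proves the claim.

Taking $K=0$, we find that $\mathcal WA\subset\mathcal W$. Since $cA_K^2=cA^2-cABKC$, it follows that $cABKC\in\mathcal W$ for every $D$-cocoercive $K$. These matrices include a neighbourhood of $\eps I$ for small $\eps>0$. By linearity, $cABKC\in\mathcal W$ for every matrix $K$. As $cAB\ne0$, every row of $C$ belongs to $\mathcal W$. Observability now gives $n=2$.

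In dimension two, \eqref{newt} implies that $B=b\gamma^T$ and $C=\gamma'c$ for some $\gamma,\gamma'$ with $\langle\gamma,u\rangle=\langle\gamma',u\rangle=1$. For $v\in N$, the vector $v-\langle\gamma,v\rangle u$ lies in $N\cap\ker B$. By Lemma \ref{alt}(a) it lies in $\ker C^T$, that is, $\langle\gamma',v\rangle=\langle\gamma,v\rangle$. Thus $\gamma-\gamma'\in N^\perp$ and $\gamma\notin N^\perp$. Put $\beta=cAb$ and $q=cx/\sqrt\beta$. Then $\dot q=cAx/\sqrt\beta$, and the system takes the form \eqref{N} with the vectors $\sqrt\beta\,\gamma$ and $\sqrt\beta\,\gamma'$.
\end{proof}

\begin{remark}
(i) For a minimal system with transfer function $H(s)=D+C(sI-A)^{-1}B$, the Kalman--Yakubovich--Popov lemma \cite{Willems} shows that \eqref{P} holds exactly when $H(s+\alpha)$ is positive real for some $\alpha\in\R$. Lemma \ref{lemP}(iii) tests this by linear algebra alone.

(ii) For minimal systems with $n\ne2$, uniqueness for all $F$ implies estimate \eqref{gron}, with $P$ and $\alpha$ independent of $F$. All the operators $-A+B(F^{-1}+D)^{-1}C$ are then hypo-monotone in one scalar product. In this sense, the hypo-monotonicity used in \cite[Theorem 3.2]{Le} is necessary.
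\end{remark}

With inputs, there is no exceptional family and minimality is not needed.

\begin{thm}[Uniqueness with inputs]\label{forced}
Let $(A,B,C,D)$ be any linear system with $B\ne0$, let $h(x)=Cx$, and let $\mathcal R=\sum_{j\ge0}\rge(A^jB)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The uniqueness property holds with $g(t,x)=Ax+tBv$ for every $v\in\R^m$.
\item[(ii)] The system $(A|_{\mathcal R},B,C|_{\mathcal R},D)$ satisfies \eqref{P}.
\item[(iii)] The uniqueness property holds with $g(t,x)=Ax+f(t)$ for every locally integrable $f$.
\end{itemize}
\end{thm}

\begin{proof}
The difference of two solutions with the same input and initial state remains in $\mathcal R$. So (ii) implies (iii) by \eqref{gron}, and (iii) contains (i).

Assume (i). Solutions of the system restricted to $\mathcal R$ solve the full system, so we may assume that $(A,B)$ is controllable. If \eqref{P} fails, take $u,b,c$ from Lemma \ref{alt}(b) and put $\beta=cAb$. Apply Lemma \ref{reson} in $\R^{n+1}$ to
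$$
\begin{pmatrix}A&b\\0&0\end{pmatrix},\qquad \begin{pmatrix}b\\0\end{pmatrix},\qquad (c\ \ 0),\qquad X=\begin{pmatrix}0\\1/\beta\end{pmatrix}.
$$
The last coordinate of both solutions is $t/\beta$. Hence $\dot x=Ax+tBu/\beta-b\psi(cx)$, $x(0)=0$, has two solutions. This contradicts (i), with $v=u/\beta$ and $\Phi(y)=\psi(\langle u,y\rangle)u$.
\end{proof}

\begin{example}
Let $m=1$, $D=0$, and let $(A,b,c)$ be minimal. Then $\dot x=Ax-b\psi(cx)$ has unique forward solutions for every continuous nondecreasing $\psi$ if and only if
$$
cb>0,\qquad\text{or}\qquad n=2,\quad cb=0,\quad cAb>0 .
$$
Sufficiency follows from Theorem \ref{classif}. In every other case, Lemma \ref{degree} or Lemma \ref{reson} gives a continuous counterexample, as in the proof above with $K=0$. For instance, the loop with transfer function $(s+1)/s^3$ has unique solutions under a relay \cite{PHN}, but not under every continuous monotone feedback.
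\end{example}

\begin{example}
Lemma \ref{reson} gives a continuous nondecreasing $\psi$ for which $\ddot q+\psi(q)=t$ has two solutions starting from rest at $0$. It also applies to
$$
\ddot q_1=q_2-q_1-\psi(q_1),\qquad \ddot q_2=q_1-q_2,
$$
with the state $x=(q_1,q_2,\dot q_1,\dot q_2)$, the output $cx=q_1$, the initial state $x_0=(0,0,0,1)$ and $X=Ax_0$. This is Newton's equation for the convex $C^1$ potential $\frac12(q_1-q_2)^2+\int_0^{q_1}\psi$. So Lemma \ref{newton} does not extend to two degrees of freedom.
\end{example}

\section{Well-posedness of state-dependent Lur'e systems}\label{s5}

We now allow $h$ to be nonlinear. A state $x_0$ is \emph{admissible} for $F$ if some $\lambda_0$ satisfies $\lambda_0\in-F(h(x_0)+D\lambda_0)$.

\begin{assumption}\label{ass}
We have $B\ne0$, and $h$ is locally Lipschitz. The mapping $h_0:=U^Th$ is differentiable, and its Jacobian $C_0(x)$ is locally Lipschitz and has full row rank at every $x\in\R^n$.
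\end{assumption}

\begin{thm}[Well-posedness]\label{state}
Under Assumption \ref{ass}, the following statements are equivalent.
\begin{itemize}
\item[(i)] The uniqueness property holds for every locally Lipschitz $g$ that does not depend on $t$.
\item[(ii)] $D$ is positive semidefinite, and $R(x):=C_0(x)BU$ is symmetric positive definite for every $x\in\R^n$.
\item[(iii)] For every locally Lipschitz $g:[0,+\infty)\times\R^n\to\R^n$, the uniqueness property holds. Moreover, for every maximal monotone $F$ and every admissible $x_0$, there is a locally Lipschitz solution $x:[0,T_*)\to\R^n$ with $x(0)=x_0$, such that $T_*=+\infty$ or $x$ is unbounded.
\end{itemize}
\end{thm}

\begin{proof}
Statement (iii) contains (i).

\medskip\noindent$(i)\Rightarrow(ii)$: Fix a point. After translating the state and the argument of $F$, we may assume that this point is $0$ and that $h(0)=0$. By Lemma \ref{first}, $D$ is positive semidefinite and $R(0)$ is symmetric positive semidefinite. Suppose that $R(0)v=0$ with $v\ne0$. Put
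$$
u=Uv,\qquad b=Bu,\qquad c=v^TC_0(0),\qquad \eta(x)=\langle u,h(x)\rangle .
$$
Then $c\ne0$, $cb=0$ and $\eta(x)=cx+O(\|x\|^2)$.

If $b\ne0$, choose $A$ with $cAb<0$. Take $g(x)=Ax$ and $\Phi(y)=\phi_2(\langle u,y\rangle)u$. Lemma \ref{degree} contradicts (i).

If $b=0$, choose $w$ with $Bw\ne0$ and then $A$ with $cABw\ne0$. Let $r\in\{1,2\}$ be least with $cA^{r-1}Bw\ne0$. Take $\Phi_r^\pm$ from Lemma \ref{two} and $g(x)=Ax+\eps\langle w,h(x)\rangle Bw$. The closed loop is $\dot x=Ax\mp\eps Bw\,\phi_r(\eta(x))$. For one of the two signs, Lemma \ref{degree} again contradicts (i).

\medskip\noindent$(ii)\Rightarrow(iii)$: The operator $\Phi:=(F^{-1}+D)^{-1}$ is maximal monotone and $D$-cocoercive, and the feedback relation is equivalent to $-\lambda\in\Phi(h(x))$. Put $B_0=BU$, which is injective by (ii). Formula \eqref{formP}, applied to $B_0$ and $C_0(x)$, defines a locally Lipschitz family of symmetric positive definite matrices $P(x)$ with $P(x)B_0=C_0(x)^T$. As in \cite{St1}, we compare solutions in a state-dependent metric.

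\emph{Step 1: comparison of solutions.} Fix a ball in $\R^n$ and a bounded time interval. In this step, the constants $L$ may depend on them, but not on $F$. Let $x_1,x_2$ lie in the ball and let $-\lambda_i\in\Phi(h(x_i))$. Put $\xi=x_1-x_2$ and $\ell=\lambda_1-\lambda_2$. Then
\begin{equation}\label{coco}
c_D\|\Pi\ell\|^2\le-\langle\ell,h(x_1)-h(x_2)\rangle\le L\|\ell\|\,\|\xi\| .
\end{equation}
Since $B$ is injective on $N$, we also have $\|\ell\|\le L(\|B\ell\|+\|\Pi\ell\|)$. Combining the two estimates gives
\begin{equation}\label{mult}
\|\ell\|\le L(\|B\ell\|+\|\xi\|).
\end{equation}
Now use $B\ell=B_0U^T\ell+B\Pi\ell$ and $C_0(x_1)\xi=h_0(x_1)-h_0(x_2)+O(\|\xi\|^2)$. Together with \eqref{coco}, they give
\begin{align}
\langle P(x_1)\xi,B\ell\rangle&\le\langle h(x_1)-h(x_2),\ell\rangle+L\|\xi\|\,\|\Pi\ell\|+L\|\xi\|^2\|\ell\|\notag\\
&\le L(1+\|\ell\|)\|\xi\|^2 .\label{key}
\end{align}

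Let $x_1,x_2$ now be solutions with values in the ball, and let $s\ge0$. Put $\xi(t)=x_1(t)-x_2(t+s)$ and $W=\langle P(x_1)\xi,\xi\rangle+s^2$. By \eqref{mult}, \eqref{key} and the Lipschitz continuity of $P$ and $g$,
$$
\dot W(t)\le L\big(1+\|\dot x_1(t)\|+\|\dot x_2(t+s)\|\big)W(t)\qquad\text{a.e.}
$$
Gronwall's inequality yields
\begin{equation}\label{comp}
\|x_1(t)-x_2(t+s)\|\le L\big(\|x_1(0)-x_2(s)\|+s\big)\exp\Big(L\int_0^{t+s}(\|\dot x_1\|+\|\dot x_2\|)\Big).
\end{equation}
Taking $s=0$ proves uniqueness. Next take $x_1=x_2=x$, divide by $s$ and let $s\to0^+$. We obtain, for almost every $t$,
\begin{equation}\label{speed}
\|\dot x(t)\|\le L(1+v_0)\exp\Big(2L\int_0^t\|\dot x\|\Big),\qquad v_0:=\limsup_{s\to0^+}\frac{\|x(s)-x(0)\|}s .
\end{equation}

\emph{Step 2: local existence.} The Yosida approximation $\Phi_\eps=(F^{-1}+D+\eps I)^{-1}$ is Lipschitz, and it is the operator associated with the maximal monotone feedback $(F^{-1}+\eps I)^{-1}$. Thus Step 1 applies, with the same constants, to the $C^1$ solution of
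$$
\dot x_\eps=g(t,x_\eps)+B\lambda_\eps,\qquad \lambda_\eps=-\Phi_\eps(h(x_\eps)),\qquad x_\eps(0)=x_0 .
$$
Since $h(x_0)\in\dom\Phi$, the vectors $\lambda_\eps(0)$ are bounded. By \eqref{speed}, there is $L_1\geq1$, independent of $\eps$, such that $\|\dot x_\eps(t)\|\le L_1$ as long as $t\le1$ and $\int_0^t\|\dot x_\eps\|\le1$. Hence the functions $x_\eps$ exist and are $L_1$-Lipschitz on $[0,1/L_1]$. Estimate \eqref{mult}, applied at the times $t$ and $0$, shows that the $\lambda_\eps$ are uniformly bounded there.

Along a sequence $\eps\to0$, we have $x_\eps\to x$ uniformly and $\lambda_\eps\to\lambda$ weakly in $L^2$. Also $-\lambda_\eps\in\Phi(h(x_\eps)+\eps\lambda_\eps)$. The extension of $\Phi$ to $L^2$ is maximal monotone, so its graph is sequentially strong-weak closed. Therefore $-\lambda\in\Phi(h(x))$ a.e., and $x$ is a Lipschitz solution.

\emph{Step 3: continuation.} Let $x:[0,T_*)\to\R^n$ be the maximal locally Lipschitz solution. Suppose that $T_*<+\infty$ and that $x$ is bounded. We first show that $x$ has finite length. The constants may now depend on $F$.

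Let $E$ be the linear subspace parallel to the affine hull of $\dom\Phi$. The domain of $\Phi$ contains the relative interior of its convex hull \cite[Theorem 12.41]{RW}. So there are $y_0\in\dom\Phi$ and $r>0$ such that $y_0\pm re_i\in\dom\Phi$, where $(e_i)$ is an orthonormal basis of $E$. Write $\lambda=\lambda_E+\lambda'$ with $\lambda_E\in E$ and $\lambda'\in E^\perp$. Compare $(h(x),-\lambda)$ with fixed points of the graph of $\Phi$ above $y_0$ and $y_0\pm re_i$. By $D$-cocoercivity, for some $r'>0$,
\begin{equation}\label{inter}
\langle h(x)-y_0,\lambda\rangle\le L-r'\|\lambda_E\|-\frac{c_D}2\|\Pi\lambda\|^2\qquad\text{a.e.}
\end{equation}

Write points of $\R^n$ as $\zeta+B_0v$ with $\zeta\in\ker B_0^T$, and define the $C^1$ function
$$
\varphi(\zeta+B_0v):=\int_0^1\langle h_0(\zeta+sB_0v)-U^Ty_0,\,v\rangle\,ds .
$$
The mapping $v\mapsto h_0(\zeta+B_0v)$ has the symmetric Jacobian $R$. By Poincar\'e's lemma, $B_0^T\nabla\varphi=h_0-U^Ty_0$. Using \eqref{inter}, we obtain
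\begin{equation}\label{pot}
\frac d{dt}\varphi(x)\le\langle h(x)-y_0,\lambda\rangle+L(1+\|\Pi\lambda\|)\le L'-r'\|\lambda_E\| .
\end{equation}

It remains to bound $\lambda'$. By maximality, $\Phi(y_0)+E^\perp=\Phi(y_0)$, and $D$-cocoercivity then gives $E^\perp\subset N$. For each $u\in E^\perp$, the function $\langle u,h(x(t))\rangle=\langle U^Tu,h_0(x(t))\rangle$ is constant. Wherever $x$ is differentiable, we thus have $\langle U^Tu,C_0(x)\dot x\rangle=0$ for all $u\in E^\perp$. Choosing $u=\lambda'$ gives
$$
\langle R(x)U^T\lambda',U^T\lambda'\rangle=-\big\langle U^T\lambda',C_0(x)\big(g(t,x)+B\lambda_E\big)\big\rangle .
$$
Hence $\|\lambda'\|\le L(1+\|\lambda_E\|)$. By \eqref{pot}, there are constants $L_2,L_3$ such that $\|\dot x\|\le L_2-L_3\frac d{dt}\varphi(x)$ a.e. Since $\varphi(x)$ is bounded, $x$ has finite length.

Now \eqref{speed} shows that $\dot x$ is bounded, and \eqref{mult} shows that $\lambda$ is bounded. So $x(t)$ has a limit as $t\to T_*$, and this limit is admissible because the graph of $\Phi$ is closed. Step 2 extends the solution beyond $T_*$, a contradiction.
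\end{proof}

\begin{remark}
(i) The uniqueness proof uses \eqref{comp} only with $s=0$. It therefore remains valid when $F$ is replaced by any family $(F_t)$ of monotone operators.

(ii) Let $h(x)=Cx+g_1(x)$. The hypothesis $\rge g_1\subset\rge(D+D^T)$ of \cite[Theorem 5.4]{Le} is the case $U^Tg_1=0$, in which $R$ is constant. Theorem \ref{state} tells exactly which other shifts are allowed within Assumption \ref{ass}. It needs no smallness of $g_1$ and no analogue of Assumptions 5 and 6 of \cite{Le}. On the other hand, the existence theorem of \cite{Le} covers continuous drifts and state dependences other than shifts, which we do not treat.

(iii) The rank condition cannot be dropped from the implication $(i)\Rightarrow(ii)$. For $n=m=1$, $B=1$, $D=0$ and $h(x)=x^3$, the mapping $F\circ h$ is always monotone. So uniqueness holds although $R(0)=0$.
\end{remark}

\begin{example}
Let $G:\R^n\to\R^n$ be a strict contraction with a locally Lipschitz Jacobian, and consider the state-dependent inclusion
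$$
\dot x\in g(t,x)-F\big(x-G(x)\big).
$$
Here $B=I$, $D=0$ and $R(x)=I-G'(x)$. By Theorem \ref{state}, solutions are unique for all maximal monotone $F$ and all locally Lipschitz $g$ if and only if $G$ is a gradient. In particular, a small Lipschitz constant of the state dependence, which is the key hypothesis for existence in \cite{Le}, does not by itself ensure uniqueness.
\end{example}

\section{Conclusion}\label{s6}

For minimal linear systems, passivity after a pole shift is necessary and sufficient for uniqueness under every maximal monotone feedback, apart from the family \eqref{N}. A ramp input removes this exception. Under Assumption \ref{ass}, the pointwise form of the same condition characterizes well-posedness, for all locally Lipschitz drifts, when the feedback is shifted by a function of the state.

The necessity statements concern the whole class of maximal monotone operators. A particular feedback may give unique solutions without passivity, and several of our counterexamples are not subdifferentials. We have not determined the corresponding classification for subdifferential feedbacks when $m\ge2$.

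\begin{thebibliography}{99}

\bibitem{AHL} S. Adly, A. Hantoute, B. K. Le, Nonsmooth Lur'e dynamical systems in Hilbert spaces, \emph{Set-Valued Var. Anal.} 24 (2016), 13--35.

\bibitem{BB} R. F. Bass, K. Burdzy, Uniqueness for the Skorokhod problem in an orthant: critical cases, arXiv:2407.05140.

\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{Brog} B. Brogliato, Absolute stability and the Lagrange--Dirichlet theorem with monotone multivalued mappings, \emph{Systems Control Lett.} 51 (2004), 343--353.

\bibitem{BG} B. Brogliato, D. Goeleven, Well-posedness, stability and invariance results for a class of multivalued Lur'e dynamical systems, \emph{Nonlinear Anal.} 74 (2011), 195--212.

\bibitem{BT} B. Brogliato, A. Tanwani, Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability, \emph{SIAM Rev.} 62 (2020), 3--129.

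\bibitem{CIT} M. K. Camlibel, L. Iannelli, A. Tanwani, Convergence of proximal solutions for evolution inclusions with time-dependent maximal monotone operators, arXiv:1903.10803.

\bibitem{CS} M. K. Camlibel, J. M. Schumacher, Linear passive systems and maximal monotone mappings, \emph{Math. Program.} 157 (2016), 397--420.

\bibitem{CJS} F. Colombini, E. Jannelli, S. Spagnolo, Non-uniqueness in hyperbolic Cauchy problems, \emph{Ann. of Math.} 126 (1987), 495--524.

\bibitem{HP} A. Hastir, L. Paunonen, Well-posedness and stability of infinite-dimensional systems under monotone feedback, arXiv:2503.16092.

\bibitem{JS} H. Jia, V. \v{S}ver\'ak, Are the incompressible 3d Navier--Stokes equations locally ill-posed in the natural energy space?, \emph{J. Funct. Anal.} 268 (2015), 3734--3766.

\bibitem{KvdS} S. Z. Khong, A. van der Schaft, On the converse of the passivity and small-gain theorems for input--output maps, \emph{Automatica} 97 (2018), 58--63.

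\bibitem{Le} B. K. Le, Well-posedness and nonsmooth Lyapunov pairs for state-dependent maximal monotone differential inclusions, arXiv:1903.01815.

\bibitem{Le2} B. K. Le, Lur'e dynamical systems with state-dependent set-valued feedback, arXiv:1903.01807.

\bibitem{PHN} A. Yu. Pogromsky, W. P. M. H. Heemels, H. Nijmeijer, On solution concepts and well-posedness of linear relay systems, \emph{Automatica} 39 (2003), 2139--2147.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{St1} D. E. Stewart, Uniqueness for index-one differential variational inequalities, \emph{Nonlinear Anal. Hybrid Syst.} 2 (2008), 812--818.

\bibitem{St2} D. E. Stewart, Uniqueness for solutions of differential complementarity problems, \emph{Math. Program.} 118 (2009), 327--345.

\bibitem{TBP} A. Tanwani, B. Brogliato, C. Prieur, Well-posedness and output regulation for implicit time-varying evolution variational inequalities, \emph{SIAM J. Control Optim.} 56 (2018), 751--781.

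\bibitem{Willems} J. C. Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, \emph{Arch. Rational Mech. Anal.} 45 (1972), 352--393.

\end{thebibliography}

\end{document}
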